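\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\bi}{{\bm i}}
\newcommand{\bj}{{\bm j}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\longthmtitle}[1]{\mbox{}{\bf \textit{(#1).}}}
\allowdisplaybreaks

\title[Optimal size of exact DRO reformulations]{The optimal size of exact DRO reformulations over structured optimal transport ambiguity sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
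Multi-transport hyperrectangles are ambiguity sets for uncertainty with $n$ independent components. Given $N$ samples, their center has $N^n$ atoms, and the known reformulations assign constraints to each atom. We ask how small an exact reformulation can be, and answer this for an affine conditional value at risk constraint with polyhedral support. If the support is a product over groups of components, the optimal exponent of $N$ is the least integer $n^\star$ such that the groups fit into two bins of capacity $n^\star$. It equals $n$ for a general polytope, so that the known reformulation has the optimal exponent, and $\lceil n/2\rceil$ for a full product. The upper bound is an explicit linear program. The lower bound is unconditional and applies to every convex program whose constraints each depend on $N^{o(1)}$ affine forms. It follows from a nearly tight bound for polyhedra associated with intersecting codes.
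\end{abstract}

\maketitle

\section{Introduction}

The uncertainty that affects an engineered system often comes from several independent sources whose distributions are known only through samples. Distributionally robust optimization (DRO) protects a decision against all distributions that are plausible given the data. Wasserstein balls around the empirical distribution are a common way to specify these distributions, in part because they lead to convex programs that grow linearly with the number $N$ of samples \cite{MEK,HCL}.

Balls do not use independence, and several recent ambiguity sets are designed to do so \cite{COB23,KFTSL}. The multi-transport hyperrectangles (MTHs) of Chaouach, Oomen, and Boskos \cite{COB23} give each of the $n$ components its own transport budget and are centered at the product of the empirical marginals. The same authors derived exact reformulations of DRO and chance-constrained problems over MTHs \cite{COB25}. These contain a block of constraints for each of the $N^n$ atoms of the center. To reduce this number, \cite{COB25} clusters the center and enlarges the budgets, which changes the problem. Yet the center is described by only $nN$ points. It is therefore natural to ask whether a different choice of auxiliary variables gives a much smaller reformulation of the \emph{same} problem.

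Computational hardness results for independent uncertainty \cite{DS,TSKN} do not determine the size of reformulations. This is the subject of the theory of extended formulations \cite{Y,GPT}. There, strong lower bounds are available for constraint satisfaction problems \cite{CLRS,KMR}, and Pelleriti and Pokutta \cite{PPa} recently obtained explicit polytopes whose linear and semidefinite formulations are exponential in the dimension. These bounds lose at least a constant factor in the exponent, which is the quantity we need to find. Nearly tight bounds are known for certain polytopes, such as those of \cite{KSZ} and the spanning tree polytope \cite{PPb}, and formulations over products of small cones are studied in \cite{FP,S}. We are not aware of earlier size lower bounds for DRO over MTHs, or of exact reformulations that improve on the exponent $n$ for the constraints considered here.

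Our goal is to find the optimal exponent of $N$ for an affine conditional value at risk (CVaR) constraint. The first contribution is a formula for this exponent in terms of how the support couples the components (Theorem~\ref{thm:main}). For the general polyhedral supports allowed in \cite{COB25} it equals $n$, even if only consecutive components are coupled. For product supports it equals $\lceil n/2\rceil$. The second contribution shows, for two further classes of constraints, that the exponent $\lceil n/2\rceil$ holds for every nondegenerate data set (Theorem~\ref{thm:every}). The third is the tool behind both: a system of inequalities indexed by any finite subset of an intersecting integer code admits almost no compression (Theorem~\ref{thm:lattice}). The lower bounds cover linear, second-order cone, and exponential cone programs, as well as semidefinite programs with blocks of order $N^{o(1)}$.

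Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:problem} states the question and the main result. Section~\ref{sec:upper} constructs the reformulation. Section~\ref{sec:lattice} presents the bound for intersecting codes, which Section~\ref{sec:lower} applies to MTHs. Section~\ref{sec:example} compares sizes in an example. The technical proofs are collected in the Appendix.

\section{Preliminaries and notation}\label{sec:prelim}

We write $[N]:=\{1,\ldots,N\}$, $x_+:=\max\{x,0\}$, and $\T:=\R/\Z$. Vector inequalities $\preceq$, $\succ$ hold entrywise, and $x_I$ is the restriction of $x$ to the indices in $I$. Logarithms are natural. A lattice is a subgroup of $\Z^m$. Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors $f_l$ such that $|g_l|\le\|f\|$ whenever $f=\sum_l g_lf_l$. A sorting network is a fixed sequence of pairwise compare-and-swap operations, called comparators, that sorts every input. For $L$ inputs there is one with $O(L\log L)$ comparators \cite{AKS}.

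\textit{Conditional value at risk:} Fix $\alpha\in(0,1)$. For a $P$-integrable function $\ell$,
\begin{equation}\label{eq:cvar}
\begin{aligned}
\CVaR^P_{1-\alpha}(\ell)&:=\min_{\tau\in\R}\big\{\alpha^{-1}\E_P[(\ell+\tau)_+]-\tau\big\}\\
&\phantom{:}=\max\Big\{\alpha^{-1}\int\ell\,{\rm d}P':\ 0\le P'\le P,\ P'\text{ has mass }\alpha\Big\}.
\end{aligned}
\end{equation}
For $U:[N]^n\to\R$, we write $\CVaR(U)$ when $P$ is uniform on $[N]^n$.

\section{Problem formulation}\label{sec:problem}

\subsection{CVaR constraints over MTHs}

Let $\xi=(\xi_1,\ldots,\xi_n)\in\Xi\subset\R^d$, where $n\ge2$ and $\xi_k\in\R^{d_k}$. We are given samples $\xi_k^1,\ldots,\xi_k^N$ of each component. The product empirical distribution $\bm P_\xi^N$ gives mass $N^{-n}$ to each point $\xi^\bi:=(\xi_1^{i_1},\ldots,\xi_n^{i_n})$, $\bi\in[N]^n$, and we assume that these points lie in $\Xi$. For budgets $\bm\eps\succ0$, the MTH $\mathcal T_1(\bm P_\xi^N,\bm\eps)$ consists of the laws of all $\Xi$-valued random vectors $\xi$ that can be coupled with a uniform index $\bi\in[N]^n$ so that
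\[
\E\|\xi_k-\xi_k^{i_k}\|\le\eps_k\quad\text{for all }k\in[n].
\]
We study the feasible set
\begin{equation}\label{eq:F}
\mathcal F:=\{(x,t):\varrho(x)\le t\},\qquad
\varrho(x):=\sup_{P\in\mathcal T_1(\bm P_\xi^N,\bm\eps)}\CVaR^P_{1-\alpha}(\langle x,\xi\rangle).
\end{equation}
This is the CVaR approximation of the robust chance constraint $\langle x,\xi\rangle\le t$, and it is the one-piece case of \cite[Proposition 7.3]{COB25}.

\begin{assumption}\label{ass}
\longthmtitle{Coupling pattern}
The set $[n]$ is partitioned into groups $G_1,\ldots,G_g$ of consecutive indices, with sizes $n_1,\ldots,n_g$. The support is the product of the compact polyhedra $\Xi^b:=\{\xi_{G_b}:H_b\xi_{G_b}\preceq h_b\}$, $b\in[g]$. Each $\R^{d_k}$ carries the $1$-norm.
\end{assumption}

The case $g=1$ allows any polytope. We measure the description of $\Xi$ by $\sigma$, the sum of $d$ and the numbers of rows of $H_1,\ldots,H_g$. The linear program of \cite{COB25} has $O(\sigma N^n)$ inequalities.

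\subsection{Size of a reformulation}

\begin{dfn}\label{dfn:size}
\longthmtitle{Size and width}
A \emph{reformulation} of a set $\mathcal K$ with \emph{size} $r\ge1$ and \emph{width} $D\ge1$ is a representation
\[
\mathcal K=\{x:\text{there is }y\text{ with }(x,y)\in\mathcal A\text{ and }A_i(x,y)\in K_i\text{ for all }i\in[r]\},
\]
where $\mathcal A$ is an affine subspace, the $A_i$ are affine maps, and the $K_i\subset\R^D$ are convex sets.
\end{dfn}

A linear program with $r$ inequalities has size $r$ and width $1$. Second-order cone constraints split into constraints of width $3$. Auxiliary variables and equations are not counted, and the reformulation may depend on the data in any way.

We seek the least size of a reformulation of $\mathcal F$ for fixed $n$ and large $N$. It is governed by the number
\begin{equation}\label{eq:nstar}
n^\star:=\min_{B\subset[g]}\max\{n_B,\,n-n_B\},\qquad n_B:=\sum_{b\in B}n_b.
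\end{equation}

\begin{thm}\label{thm:main}
\longthmtitle{Optimal exponent}
Fix $n\ge2$, the groups $G_1,\ldots,G_g$, and $\alpha\in(0,1)$.

\noindent(i) Under Assumption~\ref{ass}, $\mathcal F$ has a linear reformulation of size $O((\sigma+n\log N)N^{n^\star})$.

\noindent(ii) For every $\gamma>0$ there is $C=C(n,\alpha,\gamma)$ with the following property. For all $N\ge C$ and $\bm\eps\succ0$, there are samples and a support satisfying Assumption~\ref{ass} with $\sigma\le N^\gamma$, such that every reformulation of $\mathcal F$ of width $D$ has size at least
\begin{equation}\label{eq:lower}
N^{n^\star}(2D)^{-C}\exp\big(-C\sqrt{\log N}\big).
\end{equation}
Each inequality of this support involves at most three coordinates, from at most two consecutive components.
\end{thm}

For $D=N^{o(1)}$, the bound \eqref{eq:lower} is $N^{n^\star-o(1)}$. Since $\gamma$ is arbitrary, the exponent $n^\star$ cannot be lowered even at the cost of an arbitrary polynomial in $\sigma$. One group gives $n^\star=n$, three equal groups give $n^\star=2n/3$, and singletons give $n^\star=\lceil n/2\rceil$.

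\section{A reformulation based on sorting networks}\label{sec:upper}

We divide the groups between two sides, as in the meet-in-the-middle method \cite{HS}. The expectation over the atoms then takes the form
\[
\Phi(a,a'):=\sum_{i=1}^L\sum_{j=1}^{L'}(a_i-a'_j)_+,\qquad a\in\R^L,\ a'\in\R^{L'}.
\]
We represent $\Phi$ with the relaxed sorting networks of Goemans \cite{G} and of Kaibel and Pashkovich \cite{KP}.

\begin{lemma}\label{lem:sort}
\longthmtitle{Sums of pairwise positive parts}
The epigraph of $\Phi$ has a linear reformulation of size $O((L+L')\log(L+L'))$.
\end{lemma}

\begin{proof}
In a sorting network, replace each comparator with inputs $p,q$ and outputs $p',q'$ by the constraints $p'+q'=p+q$, $q'\ge p$, and $q'\ge q$. Require also that the final output be nondecreasing. Write $v\rightsquigarrow w$ if this system is feasible with input $v$ and output $w$. The relation holds when $w$ is the sorted version of $v$. Moreover, $(p,q)$ always lies on the segment between $(p',q')$ and $(q',p')$. Hence $v\rightsquigarrow w$ implies that $v$ is a convex combination of permutations of $w$.

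The function $G(v):=\sum_{i<j}\max\{v_i,v_j\}$ is convex and permutation invariant. On nondecreasing vectors it equals the linear function $G_0(v):=\sum_i(i-1)v_i$. Since $\max\{a_i,a'_j\}=(a_i-a'_j)_++a'_j$, we have
\[
\Phi(a,a')=G(a,a')-G(a)-G(a')-L\sum_ja'_j.
\]
Impose $a\rightsquigarrow w$, $a'\rightsquigarrow w'$, and $(w,w')\rightsquigarrow w''$. As $\Phi$ is convex and invariant under permutations of each argument,
\[
G_0(w'')-G_0(w)-G_0(w')-L\sum_jw'_j\ \ge\ \Phi(w,w')\ \ge\ \Phi(a,a'),
\]
with equality when all three networks sort exactly. Bounding the linear expression on the left therefore describes the epigraph.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By \cite[Proposition 7.2]{COB25}, $(x,t)\in\mathcal F$ if and only if there are $\tau\in\R$ and $\bm\lambda\succeq0$ with
\[
\langle\bm\lambda,\bm\eps\rangle+N^{-n}\sum_{\bi\in[N]^n}\Big(\tau-t+\max_{\xi\in\Xi}\Big\{\langle x,\xi\rangle-\sum_{k=1}^n\lambda_k\|\xi_k-\xi_k^{i_k}\|_1\Big\}\Big)_+\le\alpha\tau.
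\]
The maximum is a sum of $g$ maxima over the sets $\Xi^b$, and the $b$th one depends on $\bi$ only through $\bj:=\bi_{G_b}$. By linear programming duality, it is at most a variable $v_b(\bj)$ if and only if some $\eta\succeq0$ satisfies
\begin{align*}
&\langle x_{G_b}-H_b^\top\eta,\xi^\bi_{G_b}\rangle+\langle\eta,h_b\rangle\le v_b(\bj),\\
&\|(x_{G_b}-H_b^\top\eta)_k\|_\infty\le\lambda_k\qquad k\in G_b.
\end{align*}
Over all $b$ and $\bj$ these are $O(\sigma N^{n^\star})$ inequalities, because $n_b\le n^\star$. Let $B$ attain the minimum in \eqref{eq:nstar}. Let $a$ list the $N^{n_B}$ expressions $\tau-t+\sum_{b\in B}v_b(\bi_{G_b})$, and let $a'$ list the $N^{n-n_B}$ expressions $-\sum_{b\notin B}v_b(\bi_{G_b})$. Since the positive part is nondecreasing, the remaining constraint is
\[
\langle\bm\lambda,\bm\eps\rangle+N^{-n}\Phi(a,a')\le\alpha\tau.
\]
Lemma~\ref{lem:sort} represents it with $O(nN^{n^\star}\log N)$ inequalities.
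\end{proof}

\begin{rem}\label{rem:nominal}
\longthmtitle{The nominal problem}
By \eqref{eq:cvar} and Lemma~\ref{lem:sort}, the epigraph of $(U_1,\ldots,U_n)\mapsto\CVaR(\sum_kU_k(i_k))$ has a linear reformulation of size $O(nN^{\lceil n/2\rceil}\log N)$. With zero budgets, the exponent is thus at most $\lceil n/2\rceil$ for every support. By Theorem~\ref{thm:main}(ii), positive budgets can raise it to $n$.
\end{rem}

\section{Intersecting lattices: a general lower bound}\label{sec:lattice}

A lattice $\mathcal L\subset\Z^m$ is \emph{intersecting} if any two of its nonzero vectors are both nonzero in some coordinate. This is the integer version of an intersecting code \cite{CL}. Let $\Sigma\subset\Z$ be finite. A \emph{table} is a tuple $u=(u_1,\ldots,u_m)$ of functions $u_j:\Sigma\to\R$, and a \emph{unit table} is one with values in $[0,1]$. For $c\in\Sigma^m$ and $V\subset\Sigma^m$, we put
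\[
u[c]:=\sum_{j=1}^mu_j(c_j),\qquad u[V]:=\min_{c\in V}u[c].
\]
The set $\{u:u[V]\ge1\}$ is defined by $|V|$ inequalities. The next result shows that no reformulation is much smaller, even if a factor $2$ of error is allowed.

\begin{thm}\label{thm:lattice}
\longthmtitle{Incompressibility of intersecting lattices}
Let $\mathcal L\subset\Z^m$ be an intersecting lattice of rank at least $2$, and let $V\subset\mathcal L\cap\Sigma^m$ be nonempty. Suppose that a convex set $\mathcal K$ of tables contains every unit table with $u[V]\ge1$, and that $u[V]\ge1/2$ for all $u\in\mathcal K$. Then every reformulation of $\mathcal K$ of width $D$ has size at least
\begin{equation}\label{eq:latticebound}
|V|\,(2D)^{-C}\exp\big(-C\sqrt{\log|V|}\big),
\end{equation}
where $C$ depends only on $m$.
\end{thm}

For instance, the $q^2$ inequalities $u_1(a)+u_2(a')+u_3(a+a')\ge1$, $a,a'\in[q]$, involve $O(q)$ variables, but every linear program that describes their solution set has $q^{2-o(1)}$ inequalities.

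The proof is in Appendix~\ref{app:lattice}. It uses the intersecting property as a dichotomy: either a set of coordinates determines a lattice vector, or a random element of the annihilator of $\mathcal L$ is uniform on that set. The general scheme, which fixes heavy coordinates of each factor and tests the remainder against a locally nonnegative signed density, comes from \cite{CLRS,GLMWZ,KMR}. A union bound over the factors for a random test point is also used in \cite{PPb}, and pulling back solution-free sets from a torus is familiar from \cite{GW}. We combine these ideas with a moment estimate that needs only very little spread in each single coordinate. This is why no constant factor is lost in the exponent.

\section{Lower bounds for DRO problems over MTHs}\label{sec:lower}

\subsection{Reduction to intersecting lattices}

We look for a decision at which the atoms indexed by $V$ tie at the value at risk, with room for at most one of them in the tail. Near this decision, the CVaR computes a maximum over $V$. Put
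\[
T:=\lceil\alpha N^n\rceil-1,\qquad\bar\alpha:=\min\{\alpha,1-\alpha\}.
\]
The first two lemmas are proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:level}
\longthmtitle{Matching the risk level}
Let $N\ge4/\bar\alpha$ and $1\le N'\le\bar\alpha N/(2n)$. Any functions $U_k:[N']\to\R$, $k\in[n]$, extend to nonconstant functions on $[N]$ such that $U(\bi):=\sum_kU_k(i_k)$ has no zero outside $[N']^n$ and is positive at exactly $T$ points of $[N]^n$.
\end{lemma}

\begin{lemma}\label{lem:transport}
\longthmtitle{Bounds on the worst-case CVaR}
Let $\ell:\Xi\to\R$ be Lipschitz, and let $\varrho_\ell$ be the supremum of $\CVaR^P_{1-\alpha}(\ell)$ over the MTH.

\noindent(i) If $\bm\lambda\succeq0$ and $\ell(\xi)\le Z(\bi)+\sum_k\lambda_k\|\xi_k-\xi_k^{i_k}\|$ for all $\xi\in\Xi$ and all $\bi$, then $\varrho_\ell\le\CVaR(Z)+\langle\bm\lambda,\bm\eps\rangle/\alpha$.

\noindent(ii) If for each $\bi$ there is a random point $\widehat\xi\in\Xi$ with $\E\ell(\widehat\xi)\ge Z(\bi)$ and $\E\|\widehat\xi_k-\xi_k^{i_k}\|\le\eps_k/\alpha$ for all $k$, then $\varrho_\ell\ge\CVaR(Z)$.
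\end{lemma}

\begin{prop}\label{prop:reduction}
\longthmtitle{Exposing a subset of a lattice}
Let $\mathcal L$ be as in Theorem~\ref{thm:lattice}, let $c:[N]^n\to\Sigma^m$, and let $U:[N]^n\to\R$ be positive at exactly $T$ points. Assume that $V:=\{c(\bi):U(\bi)=0\}$ is a nonempty subset of $\mathcal L$. Suppose that for all small $\delta>0$ there are affine maps $x_\delta$ and $o_\delta$ such that
\[
\Delta_\delta(u):=\varrho(x_\delta(u))-\CVaR\big(U-\delta u[c(\cdot)]\big)-o_\delta(u)
\]
lies in $[0,+\infty]$ for all tables and is $o(\delta)$ uniformly over unit tables. Then the bound \eqref{eq:latticebound} holds for the epigraph $\mathcal F$ of $\varrho$.
\end{prop}

\begin{proof}
Let $\varkappa:=1-T/(\alpha N^n)>0$. In the maximum in \eqref{eq:cvar}, give mass $N^{-n}$ to every $\bi$ with $U(\bi)>0$. The remaining mass is at most $N^{-n}$, and we give it to a zero of $U$ that minimizes $u[c(\bi)]$. This yields
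\[
\CVaR\big(U-\delta u[c(\cdot)]\big)+o_\delta(u)\ge A_\delta(u)-\varkappa\delta\,u[V]
\]
for all tables, where $A_\delta$ is affine. Equality holds for unit tables once $\delta m$ is smaller than every nonzero $|U(\bi)|$, because the chosen atoms then have the largest values. Fix such a $\delta$ with $\Delta_\delta\le\varkappa\delta/2$ on unit tables, and set
\[
\mathcal K:=\big\{u:\big(x_\delta(u),\,A_\delta(u)-\varkappa\delta/2\big)\in\mathcal F\big\}.
\]
A unit table with $u[V]\ge1$ lies in $\mathcal K$. Since $\Delta_\delta\ge0$, every $u\in\mathcal K$ has $u[V]\ge1/2$. As an affine preimage of $\mathcal F$, the set $\mathcal K$ inherits each reformulation of $\mathcal F$ with the same size and width. Theorem~\ref{thm:lattice} now applies.
\end{proof}

\subsection{Polyhedral supports}

In the following construction, samples encode strings of digits. The support is designed so that the worst-case transport computes a codeword from the digits of each group.

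\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Fix an integer $\kappa\ge2$ with $2/\kappa<\gamma$, and let
\[
q:=\big\lfloor(\bar\alpha N/(2n))^{1/\kappa}\big\rfloor,\qquad N':=q^\kappa,\qquad m:=2\kappa n.
\]
Implicit constants depend on $n,\alpha,\gamma$, and $N$ is large. Assign to the indices in $[N']$ the distinct strings in $\{0,\ldots,q-1\}^\kappa$, and to the other indices in $[N]$ the zero string. Each $\bi\in[N]^n$ then determines a string $a(\bi)\in\Z^{\kappa n}$.

\textit{Step 1: the lattice.} Let $\mathcal R\subset\R^{\kappa n}$ be the space of vectors $(\Pi(1),\ldots,\Pi(\kappa n))$, where $\Pi$ is a real polynomial of degree less than $\kappa n^\star$, and let $\mathcal L_0:=\mathcal R\cap\Z^{\kappa n}$. Polynomials whose coefficients are nonnegative integers below a small constant times $q$ show that
\begin{equation}\label{eq:count}
|\mathcal L_0\cap\{0,\ldots,q-1\}^{\kappa n}|=\Omega(q^{\kappa n^\star})=\Omega(N^{n^\star}).
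\end{equation}
Split $a\in\Z^{\kappa n}$ into blocks $(a_{b1},\ldots,a_{bw_b})$, $b\in[g]$, with $w_b:=\kappa n_b$. Suppose that a nonzero $a\in\mathcal L_0$ vanishes on the blocks in $B$. Counting roots gives $n_B<n^\star$. Then \eqref{eq:nstar} forces $n-n_B\ge n^\star$, so $n_B<n/2$. Hence any two nonzero vectors of $\mathcal L_0$ are both nonzero on some block.

For each of the $m$ pairs $j=(b,e)$ with $b\in[g]$ and $e\in[2w_b]$, define
\[
\Lambda_j(a):=\sum_{l=1}^{w_b}a_{bl}\,e^{l-1}.
\]
If block $b$ is nonzero, then $\Lambda_{(b,e)}(a)\ne0$ for more than $w_b$ values of $e$. Thus $\Lambda$ is injective, and $\mathcal L:=\Lambda(\mathcal L_0)$ is an intersecting lattice of rank $\kappa n^\star\ge2$. Let $c(\bi):=\Lambda(a(\bi))$ and $\Sigma:=\{0,\ldots,qm^m\}$.

Choose $\zeta\in\mathcal R^\perp$ that is not orthogonal to any of the finitely many digit strings outside $\mathcal R$. On $[N']^n$, the function $U(\bi):=\langle\zeta,a(\bi)\rangle$ has the form $\sum_kU_k(i_k)$. Extend it by Lemma~\ref{lem:level}. Then $V:=\{c(\bi):U(\bi)=0\}$ is contained in $\mathcal L$, and $|V|$ is the number in \eqref{eq:count}.

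\textit{Step 2: the support and the samples.} Component $k$ has a score coordinate $\varsigma_k$, restricted by $|\varsigma_k|\le\max|U_k|+\eps_k/\alpha$. For each of its $\kappa$ digit positions $(b,l)$, it also has coordinates
\[
\chi_{blp},\quad 0\le p<q,\qquad\text{and}\qquad\mu y_{jlv},\quad j=(b,e),\ e\in[2w_b],\ v\in\Sigma,
\]
where $\mu:=\min_k\eps_k/(\alpha m\kappa)$. We restrict all $\chi_{blp}$ and $y_{jlv}$ to $[0,1]$ and impose
\begin{equation}\label{eq:support}
y_{j,l,v}\le y_{j,\,l-1,\,v-pe^{l-1}}+1-\chi_{blp}\qquad\text{for all }j=(b,e),\,l,\,v,\,p.
\end{equation}
Here $y_{j,0,0}:=1$, and all other $y_{jlv}$ with $l=0$ or $v<0$ stand for $0$. This defines a support that satisfies Assumption~\ref{ass} and has the stated sparsity. It has $\sigma=O(q^2)\le N^\gamma$.

The sample $\xi_k^i$ has score $U_k(i)$ and $y=0$. Its coordinate $\chi_{blp}$ is $1$ if its digit in position $(b,l)$ is $p$, and $0$ otherwise. All atoms $\xi^\bi$ lie in $\Xi$. Denote their $\chi$-parts by $\chi^\bi$. Let $y^\bi_{jlv}$ be $1$ if $v=\sum_{l'\le l}a_{bl'}(\bi)e^{l'-1}$, and $0$ otherwise. The pair $(\chi^\bi,y^\bi)$ satisfies \eqref{eq:support}. Taking $p=a_{bl}(\bi)$ in \eqref{eq:support} and inducting on $l$, we find that every point of $\Xi$ satisfies
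\begin{equation}\label{eq:ybound}
y_{jlv}\le y^\bi_{jlv}+\sum_{l'\le l}\big(1-\chi_{b,l',a_{bl'}(\bi)}\big)\le y^\bi_{jlv}+\|\chi-\chi^\bi\|_1.
\end{equation}

\textit{Step 3: the decisions.} Define the affine map $x_\delta$ by
\[
\langle x_\delta(u),\xi\rangle=\sum_k\varsigma_k+\sum_{j,l,v}\mu y_{jlv}+\delta\sum_{j=(b,e)}\sum_{v\in\Sigma}(1-u_j(v))\,y_{j,w_b,v},
\]
and put $Z(\bi):=U(\bi)+\delta(m-u[c(\bi)])$.

Starting from $\xi^\bi$, replace $y=0$ by $y^\bi$. This moves component $k$ by at most $\mu m\kappa\le\eps_k/\alpha$. Then increase $\varsigma_k$ until component $k$ has moved by exactly $\eps_k/\alpha$. The resulting point lies in $\Xi$ and has value $Z(\bi)+\sum_k\eps_k/\alpha$. By Lemma~\ref{lem:transport}(ii), every table satisfies
\begin{equation}\label{eq:rho}
\varrho(x_\delta(u))\ge\CVaR(Z)+\sum_k\eps_k/\alpha.
\end{equation}
If $u$ is a unit table and $\delta\le1/(m|\Sigma|)$, then \eqref{eq:ybound} gives, for all $\xi\in\Xi$ and all $\bi$,
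\[
\langle x_\delta(u),\xi\rangle\le Z(\bi)+\sum_k|\varsigma_k-U_k(i_k)|+\|\mu y\|_1+\|\chi-\chi^\bi\|_1=Z(\bi)+\|\xi-\xi^\bi\|_1.
\]
Lemma~\ref{lem:transport}(i) with all $\lambda_k=1$ shows that \eqref{eq:rho} is then an equality. Proposition~\ref{prop:reduction} applies with $o_\delta:=\delta m+\sum_k\eps_k/\alpha$. Together with \eqref{eq:count} and $|V|\le N^n$, it gives \eqref{eq:lower}.
\end{proof}

\begin{rem}
\longthmtitle{Box supports}
The coupling can be moved from the support to the constraint function. Keep only the coordinates $\varsigma$ and $\chi$, so that $\Xi$ is a box, and replace $\langle x,\xi\rangle$ by
\[
\sum_k\varsigma_k+\max\{\langle x,y\rangle:\ 0\preceq y\preceq\bm1\text{ and \eqref{eq:support} holds}\}.
\]
This function is convex in $x$, concave and piecewise affine in $\xi$, and a sum over the groups. Step 3 goes through with the terms $\mu y$ deleted, so \eqref{eq:lower} remains valid.
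\end{rem}

\subsection{Arbitrary data sets}

The samples above were constructed for the proof. In the next two settings they can be arbitrary, subject only to a nondegeneracy condition.

\begin{thm}\label{thm:every}
\longthmtitle{Optimal exponent for every data set}
Let $n\ge3$, $\alpha\in(0,1)$, $\bm\eps\succ0$, and $\Xi=\R^d$, with the Euclidean norm on each component. Consider either of the following cases.

\noindent(i) The samples of each component are affinely independent, and $\mathcal F$ is given by \eqref{eq:F}.

\noindent(ii) The components are scalar, and each has distinct samples. In \eqref{eq:F}, replace $\langle x,\xi\rangle$ by $\sum_k\varphi_k(x,\xi_k)$ with $x\in\R^{n\times N}$. Here $\varphi_k(x,\cdot)$ is the continuous function that equals $x_{ki}$ at $\xi_k^i$, is affine between neighboring samples, and has slope $1$ outside their range. Set $\varrho(x):=+\infty$ unless all $\varphi_k(x,\cdot)$ are $1$-Lipschitz.

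Then $\mathcal F$ has a reformulation of width $3$ and size $O(d+nN^{\lceil n/2\rceil}\log N)$. Conversely, for some $C=C(n,\alpha)$ and all $N\ge C$, every reformulation of width $D$ has size at least \eqref{eq:lower} with $n^\star=\lceil n/2\rceil$.
\end{thm}

\begin{proof}
In case (i), apply Lemma~\ref{lem:transport} with $\lambda_k=\|x_k\|_2$ and with shifts of length $\eps_k/\alpha$ in the directions $x_k$. As for Wasserstein balls \cite{KSW}, this gives
\begin{equation}\label{eq:closed}
\varrho(x)=\CVaR(\langle x,\xi^\bi\rangle)+\sum_k\eps_k\|x_k\|_2/\alpha.
\end{equation}
In case (ii), take $\lambda_k=1$, shift $\xi^\bi$ by $\bm\eps/(\alpha p)$ with probability $p$, and let $p\to0$. Under the $O(nN)$ linear Lipschitz constraints, this gives $\varrho(x)=\CVaR(\sum_kx_{ki_k})+\sum_k\eps_k/\alpha$. Both upper bounds follow from Remark~\ref{rem:nominal}.

For the lower bounds, repeat Step 1 of the previous proof with $\kappa=1$ and singleton groups, but take $m:=n$, $\mathcal L:=\mathcal L_0$, and $c:=a$. This lattice is intersecting and has rank $\lceil n/2\rceil\ge2$, and $|V|=\Omega(N^{\lceil n/2\rceil})$. Since $c_k(\bi)$ depends only on $i_k$, we have $U(\bi)-\delta u[c(\bi)]=\sum_kZ_k(i_k)$ with $Z_k:=U_k-\delta\,u_k\circ c_k$.

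In case (i), affine independence lets us choose the $k$th component $x_k$ of $x_\delta(u)$ as a linear function of $Z_k$, so that $\langle x_k,\xi_k^i\rangle-Z_k(i)$ does not depend on $i$. At $u=0$, each $x_k$ is nonzero because $U_k$ is nonconstant. Let $o_\delta$ be the sum of these $n$ offsets and of the first-order expansion at $u=0$ of the last term in \eqref{eq:closed}. Then $\Delta_\delta\ge0$ by convexity, and $\Delta_\delta=O(\delta^2)$ on unit tables.

In case (ii), scale $U$ by a positive factor so that the slopes of each $U_k$ between samples lie in $(-1,1)$. Take $x_\delta(u)_{ki}:=Z_k(i)$ and $o_\delta:=\sum_k\eps_k/\alpha$. Then $\Delta_\delta\in\{0,+\infty\}$, and $\Delta_\delta=0$ on unit tables for small $\delta$. In both cases Proposition~\ref{prop:reduction} completes the proof.
\end{proof}

\section{Example}\label{sec:example}

Consider a power balance constraint as in \cite[Section 9]{COB25}, with an even number $n$ of independent scalar sources and loads and a box support. Representing each positive part separately takes $2N^n$ inequalities. In Lemma~\ref{lem:sort}, the third network only needs to merge two sorted lists. If $2N^{n/2}=2^h$, the three networks can therefore be taken to form Batcher's odd--even network \cite{B}, which has $(h^2-h+4)2^{h-2}-1$ comparators. We need two inequalities per comparator and $2^{h+1}-3$ ordering constraints. This gives the following counts.
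\begin{center}
\begin{tabular}{cccc}
$n$ & $N$ & one term per atom & sorting networks\\ \hline
$2$ & $1024$ & $2.1\times10^6$ & $1.2\times10^5$\\
$4$ & $128$ & $5.4\times10^8$ & $3.6\times10^6$\\
$6$ & $32$ & $2.1\times10^9$ & $8.1\times10^6$
\end{tabular}
\end{center}
Both formulations describe the same feasible set, so the budgets and statistical guarantees are unchanged. The table counts inequalities only, and we have not measured solution times.

\section{Conclusion}

We determined the optimal exponent of the sample size in exact reformulations of affine CVaR constraints over MTHs. For general polyhedral supports the growth $N^n$ cannot be avoided, which supports the use of approximations such as clustering. When the support factorizes, the best exponent is obtained by dividing the factors as evenly as possible between two sides and sorting.

Three cases remain open. Our affine hard instances have a dimension that grows slowly with $N$, so they do not settle the case of fixed $d$. Our lower bounds do not cover semidefinite programs with one large block. Finally, for maxima of several affine functions on a product support, we only know that the exponent lies between $\lceil n/2\rceil$ and $n$.

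\appendix

\section{Technical proofs}

\subsection{Proofs from Section~\ref{sec:lattice}}\label{app:lattice}

We begin with a version of the factorization theorem \cite{Y,GPT} that needs no regularity assumption.

\begin{lemma}\label{lem:factor}
\longthmtitle{Factorization}
Let $\mathcal K\ne\emptyset$ have a reformulation of size $r$ and width $D$. Let $\ell_c$, $c\in V$, be affine functions that are nonnegative on $\mathcal K$. Then there are subspaces $\mathcal E_1,\ldots,\mathcal E_r\subset\R^V$ of dimension at most $D+1$ such that, for every $x\in\mathcal K$, the vector $(\ell_c(x))_{c\in V}$ is a sum of nonnegative vectors $M_i\in\mathcal E_i$, $i\in[r]$.
\end{lemma}

\begin{proof}
Let $\widetilde{\mathcal K}$ be the set of feasible pairs $(x,y)$. Replacing $K_i$ by $A_i(\widetilde{\mathcal K})$ does not change $\widetilde{\mathcal K}$. After this replacement, a relative interior point of $\widetilde{\mathcal K}$ lies in the relative interior of every $A_i^{-1}(K_i)$ \cite[Theorems 6.6 and 6.7]{R}. When convex sets share a relative interior point, the support function of their intersection is the infimal convolution of their support functions, and the infimum is attained \cite[Corollary 16.4.1]{R}. Hence $\ell_c=\sum_{i=0}^r\ell_{ci}$ with affine functions of $(x,y)$, where $\ell_{c0}\ge0$ on $\mathcal A$ and $\ell_{ci}\ge0$ on $A_i^{-1}(K_i)$ for $i\ge1$.

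The function $\ell_{c0}$ is constant on $\mathcal A$, and we add this constant to $\ell_{c1}$. For $i\ge1$, nonnegativity forces $\ell_{ci}$ to be constant along the kernel of the linear part of $A_i$. Thus $\ell_{ci}=p_i(c)+\langle q_i(c),A_i\rangle$ for some $p_i(c)\in\R$ and $q_i(c)\in\R^D$. Let $\mathcal E_i$ be spanned by $p_i$ and the $D$ coordinates of $q_i$. Given $x\in\mathcal K$, choose a feasible pair $(x,y)$ and put $M_i(c):=\ell_{ci}(x,y)$.
\end{proof}

For $z\in\T^s$, let $|z|:=\frac1s\sum_{i=1}^s{\rm dist}(z_i,\Z)$. Fix $R=R(m)$ such that the Fej\'er kernel $F$ of degree $R$ satisfies $\int_\T{\rm dist}(z,\Z)F(z)\,{\rm d}z\le1/(32m)$. Recall that $F$ is a probability density with $F\le R+1$. Put
\[
Q:=2R+1,\qquad\beta:=e^{-s/(64m)},\qquad\Theta:=(2s^2Q^{2s})^m.
\]

\begin{lemma}\label{lem:torus}
\longthmtitle{Test functions on a torus}
For all $s\ge s_0(m)$, there are continuous functions $\bar u_j:\T^s\to[0,1]$ and probability densities $\phi_j\le Q^s$ on $\T^s$, $j\in[m]$, such that:

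\noindent(i) $\sum_j\bar u_j(z_j)\ge1$ whenever $\sum_jz_j=0$;

\noindent(ii) $\int\bar u_j\phi_j\le1/(4m)$;

\noindent(iii) $\phi_j$ is a trigonometric polynomial with frequencies in $\{-R,\ldots,R\}^s$, and its Fourier coefficients at nonzero frequencies have modulus at most $\beta$.
\end{lemma}

\begin{proof}
Let $Y_1,\ldots,Y_m$ be independent sets, each consisting of $p:=\lceil e^{s/(16m)}\rceil$ independent uniform points of $\T^s$. A sum of one point from each set is uniform. By Hoeffding's inequality, it satisfies $|\cdot|<1/8$ with probability at most $e^{-s/8}$. By the same inequality, the average of a fixed nontrivial character over $Y_j$ exceeds $\beta$ in modulus with probability at most $4e^{-p\beta^2/4}$. Since $p\beta^2\ge e^{s/(32m)}$, for large $s$ we have
\[
p^me^{-s/8}+4mQ^se^{-p\beta^2/4}<1.
\]
We can therefore fix sets for which all these sums satisfy $|\cdot|\ge1/8$, and all character averages with nonzero frequency in $\{-R,\ldots,R\}^s$ have modulus at most $\beta$. Define
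\[
\bar u_j(z):=\min\Big\{1,\,8\min_{y\in Y_j}|z-y|\Big\},\qquad
\phi_j(z):=\frac1p\sum_{y\in Y_j}\prod_{i=1}^sF(z_i-y_i).
\]
The triangle inequality gives (i), the choice of $R$ gives (ii), and the bound on the character averages gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
Fix a reformulation of $\mathcal K$ with size $r$ and width $D$, and put $D':=D+1$. Let $s\ge s_0(m)$ be an even integer, to be chosen at the end.

\textit{Step 1: small sets of coordinates.} Let $\mathcal S$ be the family of sets $J\subset[m]$ on which some nonzero vector of $\mathcal L$ vanishes. It is closed under taking subsets and has the following properties.
\begin{enumerate}
\item[(a)] If $I\notin\mathcal S$, then $c_I$ determines $c\in\mathcal L$.
\item[(b)] If $J\in\mathcal S$, then no nonzero vector of $\mathcal L$ is supported in $J$, because $\mathcal L$ is intersecting.
\item[(c)] All singletons lie in $\mathcal S$, because the rank is at least $2$. By (b), every nonzero vector then has at least two nonzero entries, so $|J|\le m-2$ for all $J\in\mathcal S$.
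\end{enumerate}

\textit{Step 2: a random table.} Consider the compact group
\[
\mathcal L^\perp:=\Big\{\theta\in\T^m:\sum_jc_j\theta_j=0\text{ for all }c\in\mathcal L\Big\}.
\]
By Pontryagin duality, the characters that are trivial on $\mathcal L^\perp$ are exactly those with frequency in $\mathcal L$. By (b), Haar measure on $\mathcal L^\perp$ therefore projects to the uniform distribution on $\T^J$ for every $J\in\mathcal S$. Stack $s$ independent Haar samples to obtain $\theta_1,\ldots,\theta_m\in\T^s$. Independently, let $(w_1,\ldots,w_m)$ be uniform on the subgroup of $(\T^s)^m$ where $\sum_jw_j=0$. Define
\[
z_j(v):=v\theta_j+w_j,\qquad u_j(v):=\bar u_j(z_j(v)).
\]
For fixed $c\in V$, the tuple $(z_j(c_j))_j$ is uniform on the same subgroup. Its entries sum to zero, and any $m-1$ of them are independent and uniform. Lemma~\ref{lem:torus}(i) shows that $u\in\mathcal K$ for every outcome. Put $S(c):=u[c]-1/2\in[0,m]$ and
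\[
\psi_J(c):=\prod_{j\in J}\big(\phi_j(z_j(c_j))-1\big),\quad
\Psi(c):=\sum_{J\in\mathcal S}\psi_J(c),\quad
\Gamma(c):=\sum_{J\in\mathcal S}|\psi_J(c)|.
\]
By (c), the entries indexed by $J\cup\{j\}$ are independent for all $J\in\mathcal S$ and $j\in[m]$. Hence $\E\Psi(c)=1$, and $\E[\psi_J(c)u_j(c_j)]=0$ unless $J\subset\{j\}$. Also $\E|\psi_J(c)|\le2^{|J|}$. With Lemma~\ref{lem:torus}(ii), we obtain
\begin{equation}\label{eq:negative}
\E[S(c)\Psi(c)]=\sum_j\int\bar u_j\phi_j-\frac12\le-\frac14,\quad
\E\Gamma(c)\le3^m,\quad|\Psi(c)|\le2^mQ^{sm}.
\end{equation}

\textit{Step 3: a moment estimate.} Let $J\in\mathcal S$ be nonempty, and let $\nu:V\to\R$ be a deterministic function with
\begin{equation}\label{eq:spread}
\sum_{c\in V}|\nu(c)|\le1,\qquad\sum_{c:\,c_j=v}|\nu(c)|\le\Theta^{-1}\quad\text{for all }j\in J,\ v\in\Sigma.
\end{equation}
We claim that
\begin{equation}\label{eq:tail}
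\mathbb P\Big(\Big|\sum_{c\in V}\nu(c)\psi_J(c)\Big|>\beta^{1/2}\Big)\le\beta^{s/2}.
\end{equation}
Expand the $s$th power of the sum, and expand each $\phi_j-1$ in its Fourier series. A term is indexed by $c^1,\ldots,c^s\in V$ and by matrices $W_j\in\{-R,\ldots,R\}^{s\times s}$, $j\in J$. The $l$th column of $W_j$ is the nonzero frequency used for $c_j^l$. The term has modulus at most $\beta^{s|J|}\prod_l|\nu(c^l)|$. The $\theta_j$, $j\in J$, are independent, uniform, and independent of the shifts. So the term has zero mean unless
\begin{equation}\label{eq:relation}
W_j\,(c_j^1,\ldots,c_j^s)^\top=0\quad\text{for all }j\in J.
\end{equation}

Let $\rho_j\ge1$ be the rank of $W_j$, and choose $\rho_j$ independent columns. Once the $c^l$ for the other columns are fixed, \eqref{eq:relation} determines $c_j^l$ for the chosen ones. By \eqref{eq:spread}, the sum of $\prod_l|\nu(c^l)|$ over the solutions of \eqref{eq:relation} is thus at most
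\[
\min_{j\in J}\Theta^{-\rho_j}\le\prod_{j\in J}\Theta^{-\rho_j/m}.
\]
A matrix of rank $\rho$ is determined by $\rho$ rows and $\rho$ columns that meet in an invertible submatrix. Hence there are at most $(s^2Q^{2s})^\rho$ choices of $W_j$ with rank $\rho$. By the definition of $\Theta$, the $s$th moment is at most
\[
\beta^{s|J|}\Big(\sum_{\rho\ge1}2^{-\rho}\Big)^{|J|}\le\beta^s.
\]
Since $s$ is even, Markov's inequality gives \eqref{eq:tail}.

\textit{Step 4: decomposing the factors.} Apply Lemma~\ref{lem:factor} to the functions $u\mapsto u[c]-1/2$. The resulting subspaces $\mathcal E_i$ do not depend on the random table. For each $i\in[r]$ we build a tree with root $(V,\emptyset)$. Its nodes are pairs $(X,I)$, where $X\subset V$ and all vectors of $X$ agree on $I$. A node with $I\notin\mathcal S$ is called \emph{terminal}. It has no children, and $|X|\le1$ by (a).

At a node with $I\in\mathcal S$, take an Auerbach basis $(f_l)$ of the restriction of $\mathcal E_i$ to $X$, equipped with the $1$-norm. The weight $\omega:=\sum_l|f_l|$ has total mass at most $D'$. Start with $X_0:=X$. As long as some set $\{c\in X_0:c_j=v\}$ with $j\notin I$ has $\omega$-mass greater than $\Theta^{-1}$, remove it from $X_0$ and make it a child with index set $I\cup\{j\}$. From now on $X_0$ denotes the final remainder.

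Each node has at most $D'\Theta$ children, and the depth is at most $m-1$ by (c). So each tree has at most $(D'\Theta)^m$ nodes. Assume, for a contradiction, that
\begin{equation}\label{eq:small}
r(D'\Theta)^m\le|V|/2.
\end{equation}
Let $V'$ consist of the vectors of $V$ that lie in no terminal node of any tree. Then $|V'|\ge|V|/2$. In each tree, the sets $X_0\cap V'$ of the nonterminal nodes partition $V'$.

At a nonterminal node, the function $\nu$ that equals $f_l$ on $X_0\cap V'$ and zero elsewhere satisfies \eqref{eq:spread} for every nonempty $J\in\mathcal S$ disjoint from $I$. Let $\mathcal G$ be the event that $|\sum_c\nu(c)\psi_J(c)|\le\beta^{1/2}$ for all such pairs $(\nu,J)$, over all nodes of all trees. By \eqref{eq:tail} and \eqref{eq:small},
\begin{equation}\label{eq:bad}
1-\mathbb P(\mathcal G)\le2^mD'|V|\beta^{s/2}.
\end{equation}

\textit{Step 5: the contradiction.} Fix an outcome in $\mathcal G$, and write $S=\sum_iM_i$ with $M_i\in\mathcal E_i$ nonnegative. Consider a nonterminal node $(X,I)$ of the $i$th tree. All subsets of $I$ lie in $\mathcal S$, and their contribution to $\Psi(c)$ is
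\[
\sum_{J\subset I}\psi_J(c)=\prod_{j\in I}\phi_j(z_j(c_j))\ge0.
\]
For any other $J\in\mathcal S$, we have $\psi_J=\psi_{J\cap I}\psi_{J\setminus I}$. The first factor is constant on $X$, and its modulus is at most $\Gamma(c)$ for every $c\in X$. On $X$ we can write $M_i=\sum_lg_lf_l$ with $|g_l|\le\sum_{c\in X}M_i(c)$. Applying the definition of $\mathcal G$ to $J\setminus I$, and summing over $l$ and $J$, gives
\[
\sum_{c\in X_0\cap V'}M_i(c)\Psi(c)\ge-2^mD'\beta^{1/2}\sum_{c\in X}M_i(c)\Gamma(c).
\]
Now sum over all nonterminal nodes of all trees. Each $c$ lies in at most $m$ nodes of a tree, and $\sum_iM_i(c)\le m$. On $\mathcal G$ we therefore have
\[
\sum_{c\in V'}S(c)\Psi(c)\ge-m^22^mD'\beta^{1/2}\sum_{c\in V}\Gamma(c).
\]
Outside $\mathcal G$, the left-hand side is at least $-m2^mQ^{sm}|V|$. Taking expectations, using \eqref{eq:negative} and \eqref{eq:bad}, and dividing by $|V|$, we obtain
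\[
\frac18\le m^26^mD'e^{-s/(128m)}+m4^mD'|V|\,Q^{sm}e^{-s^2/(128m)}.
\]
This is false if $s$ is the least even integer above $C_1(\log D'+\sqrt{\log|V|})$ and $C_1=C_1(m)$ is large enough. For this $s$, assumption \eqref{eq:small} must fail. Since $\log\Theta=O_m(s)$ and $2\le D'\le2D$, the bound \eqref{eq:latticebound} follows.
\end{proof}

\subsection{Proofs from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
For $k\ge2$ and $i>N'$, choose generic values $U_k(i)\in[K,K+1]$. Consider the sums $\sum_{k\ge2}U_k(i_k)$ in which all $i_k>N'$. They are distinct, and for large $K$ they exceed all other sums of this form. Their number is
\[
E:=(N-N')^{n-1}\ge(1-nN'/N)N^{n-1}\ge N^{n-1}/2.
\]
For large $K$, we also have $U(\bi)>0$ whenever $i_1\le N'$ and some other $i_k>N'$.

Call the set of indices with a given $i_1$ a slice. For $i_1>N'$, we can choose $U_1(i_1)$ so that the slice contains no zero of $U$ and its number of positive points is any prescribed element of $\{0,\ldots,E\}\cup\{N^{n-1}\}$. The slices with $i_1\le N'$ contain some number $T_0\le N'N^{n-1}\le T$ of positive points. Write $T-T_0=pN^{n-1}+p'$ with $0\le p'<N^{n-1}$. The hypotheses give $p<\alpha N\le N-N'-2$. Make $p$ of the free slices entirely positive, divide $p'\le2E$ positive points between two further slices, and make the remaining ones negative. Finally, a small perturbation of the new values preserves all signs and makes every $U_k$ nonconstant.
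\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
For (i), the hypothesis gives
\[
(\ell(\xi)+\tau)_+\le(Z(\bi)+\tau)_++\sum_k\lambda_k\|\xi_k-\xi_k^{i_k}\|.
\]
Take expectations under an admissible coupling and use the first formula in \eqref{eq:cvar}.

For (ii), let the masses $\pi_\bi\le N^{-n}$ attain the second formula in \eqref{eq:cvar} for $Z$. Move mass $\pi_\bi$ from $\xi^\bi$ according to the law of the corresponding point $\widehat\xi$. The moved mass totals $\alpha$, so all budgets are respected. Using it as $P'$ in \eqref{eq:cvar} gives $\varrho_\ell\ge\alpha^{-1}\sum_\bi\pi_\bi Z(\bi)=\CVaR(Z)$.
\end{proof}

\end{document}
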